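# Complexity and algorithms of Lipschitz Schauder problems and generalized nonlinear variational-like inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wang and Zhao used Schauder's theorem to solve a variational-like inequality with a strongly monotone term and a compact term. Their convergence theorem requires the compact term to have a small Lipschitz constant. We study the cost of computing approximate solutions when this constant is arbitrary.

Let $f$ be a Lipschitz self-mapping of a bounded convex subset of any normed space. Its range is unknown and need not be convex. If the range has upper box dimension at most $s$, where $s\ge1$, a randomized algorithm finds $x$ with $\|fx-x\|\le\varepsilon$ from $\varepsilon^{-s-o(1)}$ evaluations. If the packing numbers of the range are bounded by a regular function $\Phi$ of at least quadratic growth, then $\Phi(\varepsilon^{1+o(1)})$ evaluations suffice. Conversely, once the Lipschitz constant exceeds an absolute constant, $\Phi(C\varepsilon)$ evaluations are necessary in the worst case on a ball of every infinite-dimensional Banach space. The upper bounds pass to the variational-like inequality in reflexive Banach spaces, where the cost is the number of auxiliary inequalities solved. The lower bound passes to it in Hilbert spaces.

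**MSC:** 47J20; 47H10; 65J15; 68Q25

**Keywords:** Variational-like inequality; Schauder's fixed point theorem; Auxiliary principle; Query complexity; Metric entropy; Random partition

## 1 Introduction

Many variational inequalities combine a monotone part with a compact one, and their solvability rests on the theorems of Brouwer and Schauder. In finite dimensions, the cost of making such an argument constructive is well understood. In 1967, Scarf [21] gave an algorithm for approximate Brouwer fixed points. In 1989, Hirsch–Papadimitriou–Vavasis [10] showed that the number of evaluations must grow exponentially with the dimension. Later, Chen–Deng [3] found the exact order $\varepsilon^{-(d-1)}$ for Lipschitz mappings of a cube of fixed dimension $d\ge2$. Recently, Diakonikolas [6] obtained dimension-free bounds in normed spaces for mappings whose expansion is suitably restricted.

The auxiliary principle of Cohen [4] was applied to variational-like inequalities by Ding [7], Ansari–Yao [1] and Liu–Ume–Kang [16]. In 2020, Gao–Wang–Zhao [9] studied problem (2.1) below. Their existence theorem allows any compact term $E$. Their convergence theorem assumes that $E$ is so small that the underlying fixed point mapping is a contraction.

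Two obstacles separate these results. The domain need not be compact, and the compact range is not known in advance. Moreover, Schauder's argument passes to the convex hull of the range, whose packing numbers can be exponentially larger than those of the range itself.

Motivated by [9], we show that neither obstacle changes the cost by much. Let $Q(\varepsilon)$ be the number of evaluations that a randomized method needs to find $x$ with $\|fx-x\|\le\varepsilon$, when $f$ is $L$-Lipschitz and the packing numbers of its range are bounded by $\Phi$. For regular gauges $\Phi$ (Definition 2.2), our main result is
$$\Phi(C_0\varepsilon)\le Q(\varepsilon)\le\Phi\bigl(\varepsilon^{1+o(1)}\bigr).$$
The upper bound holds on every bounded convex subset of every normed space. The lower bound holds on a ball of every infinite-dimensional Banach space if $L\ge L_0$. Here $C_0$ and $L_0$ are absolute constants. In that setting, $\Phi(\rho)=\rho^{-s}$ with $s\ge2$ gives $Q(\varepsilon)=\varepsilon^{-s+o(1)}$. We know of no published bound of this kind in terms of the range alone.

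We first reduce (2.1) to a fixed point problem. Next we analyze two algorithms and construct hard examples. Finally we combine these results.

Several tools come from earlier work. Algorithm 4.1 uses balls with exponentially distributed radii, as in Bartal [2]; see [18] for bounds on how many such clusters meet a small ball. Different scales are joined as in the Whitney-type construction of Lee–Naor [11]. A related geometric principle, that sets of small content are close to low-dimensional complexes, appears in [14]. Algorithm 4.2 searches uniform averages, as Lipton–Markakis–Mehta [15] do for games, and its analysis iterates Marton's coupling [17]. The lower bound combines the fan of triangles of Lin–Sternfeld [12] with a hidden-coordinate argument in the tradition of [20].

## 2 Preliminaries

In what follows, spaces are real, logarithms are natural, $t_+=\max\{t,0\}$, and $D$ is a nonempty bounded convex subset of a normed space $X$. After scaling, we assume that $\operatorname{diam}D\le1$.

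For the variational-like inequality, $X=B$ is a reflexive Banach space and $D$ is closed. Let $E,F:D\to B^*$, $N:B^*\times B^*\to B^*$, $\eta:D\times D\to B$, $g:D\to D$ and $b:D\times D\to\mathbb R$ be given. The problem of [9] is to find $u\in D$ with
$$\langle N(Eu,Fu),\eta(v,u)\rangle+b(gu,v)-b(gu,u)\ge0,\quad\forall v\in D.\tag{2.1}$$
We use the following conditions, in which $\alpha,\beta,\delta,l>0$ and $\gamma,r\ge0$.

(a1) $\eta(u,v)=-\eta(v,u)$, $\|\eta(u,v)\|\le\delta\|u-v\|$, and $\eta(\cdot,v)$ is weak-to-weak continuous.

(a2) For each $x\in D$, the mapping $T_xu=N(Ex,Fu)$ is continuous and satisfies $\langle T_xu-T_xv,\eta(u,v)\rangle\ge\beta\|u-v\|^2$. Also, $\sum_i\lambda_i\langle T_xu,\eta(v_i,u)\rangle\ge0$ for every convex combination $u=\sum_i\lambda_iv_i$ of points of $D$.

(a3) $N$ is $\alpha$-Lipschitz in its first argument.

(a4) $g$ is $r$-Lipschitz, $\beta>\gamma r$, each $b(x,\cdot)$ is convex and continuous, and
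$$b(x,v)-b(x,w)+b(y,w)-b(y,v)\le\gamma\|x-y\|\|v-w\|,\quad\forall x,y,v,w\in D.$$

(a5) $E$ is $l$-Lipschitz and has relatively compact range.

Apart from the Lipschitz continuity of $E$, these follow from the hypotheses of [9, Theorem 3.1]. Put $\kappa=\alpha\delta/(\beta-\gamma r)$. The smallness condition of [9, Theorem 5.1] is $\kappa l<1$. We do not assume it.

**Special cases:**

(A) If $N(p,q)=p-q$ and $g=I$, then (2.1) is the problem of Ding [7].

(B) Let $B$ be a Hilbert space, $N(p,q)=q-p$, $F=g=I$, $\eta(v,u)=v-u$, $b=0$ and $E(D)\subset D$. Then (a1)–(a4) hold with $\kappa=1$, and (2.1) becomes $\langle u-Eu,v-u\rangle\ge0$ for all $v\in D$.

**Definition 2.1** A set is *$\rho$-separated* if its distinct points are more than $\rho$ apart. The *packing number* $P(Y,\rho)$ is the largest size of a $\rho$-separated subset of $Y$. The *upper box dimension* of $Y$ is $\limsup_{\rho\to0}\log P(Y,\rho)/\log(1/\rho)$.

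Every point of $Y$ lies within $\rho$ of any maximal $\rho$-separated subset of $Y$.

**Definition 2.2** A *gauge* is a function $\Phi:(0,1]\to[1,\infty)$ such that $\rho^2\Phi(\rho)$ is nonincreasing. It is *regular* if one of the following holds as $\rho\to0$.

(r1) $\log\log\Phi(\rho)=o(\log(1/\rho))$, and $\liminf\log\Phi(\rho^\lambda)/\log\Phi(\rho)>1$ for every $\lambda>1$.

(r2) $\liminf\log\log\Phi(\rho^\lambda)/\log\log\Phi(\rho)>1$ for every $\lambda>1$.

The gauges $\rho^{-s}$ with $s\ge2$ and $\rho^{-2}\exp(\log^p(1/\rho))$ with $p>1$ satisfy (r1). The gauges $\rho^{-2}\exp(\rho^{-\sigma})$ with $\sigma>0$ satisfy (r2).

**Definition 2.3** The *residual* of $f:D\to D$ at $x$ is $\|fx-x\|$. If it is at most $\varepsilon$, then $x$ is an *$\varepsilon$-fixed point*. A point $u\in D$ is an *$\varepsilon$-solution* of (2.1) if the left side of (2.1) is at least $-\varepsilon\|v-u\|$ for all $v\in D$.

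**Definition 2.4** Let $\mathcal F(D,L,\Phi)$ consist of the $L$-Lipschitz mappings $f:D\to D$ with $P(f(D),\rho)\le\Phi(\rho)$ for all $\rho\in(0,1]$. A *method* knows $D,L,\Phi,\varepsilon$, evaluates $f$ exactly at adaptively chosen points, and returns a point of $D$. It may use randomness, and only evaluations are counted. We write $Q(\varepsilon)$ for the least $q$ such that some method with at most $q$ evaluations returns an $\varepsilon$-fixed point with probability at least $3/4$ for every $f\in\mathcal F(D,L,\Phi)$.

Besides Brouwer's theorem, we need four standard facts.

**Lemma 2.1** (Fan–KKM theorem, [8]) *Let $A\subset X$ be finite and nonempty, and let $C(v)$, $v\in A$, be closed subsets of $\operatorname{conv}A$. If $\operatorname{conv}A'\subset\bigcup_{v\in A'}C(v)$ for every nonempty $A'\subset A$, then $\bigcap_{v\in A}C(v)\neq\emptyset$.*

**Lemma 2.2** (Volume bound) *If $Y$ lies in a ball of radius $R$ of a $k$-dimensional affine subspace of $X$, then $P(Y,\rho)\le(1+2R/\rho)^k$.*

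For probability measures $\nu\ll\mu$ on a finite set, put $H(\nu|\mu)=\sum_s\nu(s)\log(\nu(s)/\mu(s))$. If the set lies in $D$, let $W(\nu,\mu)$ be the minimum of $\mathbb E\|U-V\|$ over couplings of $U\sim\nu$ and $V\sim\mu$.

**Lemma 2.3** (Pinsker's inequality and the chain rule, [5]) *Let $S\subset D$ be finite and let $\nu\ll\mu$ be probability measures on $S$.*

(a) $W(\nu,\mu)\le\frac12\sum_s|\nu(s)-\mu(s)|\le\sqrt{H(\nu|\mu)}$.

(b) *If $(U_1,\dots,U_m)$ has law $\tilde\nu\ll\mu^{\otimes m}$, and $\nu_i$ is the conditional law of $U_i$ given $U_1,\dots,U_{i-1}$, then $\sum_i\mathbb EH(\nu_i|\mu)=H(\tilde\nu|\mu^{\otimes m})$.*

**Lemma 2.4** (a) *If $\dim X\ge m$, there are unit vectors $v_1,\dots,v_m\in X$ and $v_1^*,\dots,v_m^*\in X^*$ with $v_a^*(v_a)=1$ and $v_a^*(v_{a'})=0$ for $a\ne a'$.*

(b) *For $c>0$, Euclidean $\mathbb R^d$ contains $\lfloor e^{c^2d/4}\rfloor$ unit vectors whose mutual inner products have modulus at most $c$.*

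Part (a) follows from Auerbach's lemma [13] and the Hahn–Banach theorem. Part (b) follows from Hoeffding's inequality for random sign vectors.

## 3 The auxiliary variational-like inequality for problem (2.1)

In this section we freeze the compact term. For $x\in D$, the auxiliary inequality asks for $w\in D$ such that
$$\psi_x(w,v):=\langle N(Ex,Fw),\eta(v,w)\rangle+b(gw,v)-b(gw,w)\ge0,\quad\forall v\in D.\tag{3.1}$$
It is strongly monotone and involves one value of $E$.

**Theorem 3.1** *Assume* (a1)–(a5). *For each $x\in D$, (3.1) has a unique solution $hx$, and*
$$\|hx-hy\|\le\kappa\|Ex-Ey\|,\quad\forall x,y\in D.\tag{3.2}$$
*If $x$ is an $\varepsilon$-fixed point of $h$, then $hx$ is an $\alpha\delta l\varepsilon$-solution of (2.1).*

*Proof* Put $\beta'=\beta-\gamma r$. Conditions (a1)–(a4) give
$$\psi_x(w,v)+\psi_x(v,w)\le-\beta'\|v-w\|^2,\tag{3.3}$$
$$|\psi_x(w,v)-\psi_y(w,v)|\le\alpha\delta\|Ex-Ey\|\|v-w\|.\tag{3.4}$$
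They also show that $\psi_x(\cdot,v)$ is norm continuous, that $\psi_x(v,\cdot)$ is weakly lower semicontinuous, and that $\sum_i\lambda_i\psi_x(u,v_i)\ge0$ for convex combinations $u=\sum_i\lambda_iv_i$. By Lemma 2.1, for each finite nonempty $A\subset D$ there is $w_A\in\operatorname{conv}A$ with $\psi_x(w_A,v)\ge0$ for all $v\in A$.

By (3.3), the weakly compact sets
$$\{w\in D:\psi_x(v,w)+\beta'\|v-w\|^2\le0\},\quad v\in D,$$
therefore have the finite intersection property. Let $w$ belong to all of them. For $v\in D$ and $A=\{w,v\}$ we have $0\le\psi_x(w_A,w)\le-\beta'\|w_A-w\|^2$. Hence $w_A=w$ and $\psi_x(w,v)\ge0$. This proves existence, and (3.3) gives uniqueness.

Next, (3.3) and (3.4) yield
$$0\le\psi_x(hx,hy)+\psi_y(hy,hx)\le-\beta'\|hx-hy\|^2+\alpha\delta\|Ex-Ey\|\|hx-hy\|,$$
which proves (3.2). Finally, for $u=hx$, (3.4) gives $\psi_u(u,v)\ge-\alpha\delta l\|u-x\|\|v-u\|$. □

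*Remark 3.1* The mapping $h$ and the estimate (3.2) are due to [9]. We have used Minty's device [19] so that no weak continuity of $F$ is needed.

## 4 Two iterative algorithms and their cost

Throughout this section, $L\ge1$, $x_0\in D$, and $f:D\to D$ is $L$-Lipschitz. Both algorithms store separated values of $f$ and evaluate $f$ at convex combinations of them. The first uses only simplices whose dimension is small on average.

**Algorithm 4.1** Choose $K\ge2$ and an integer $J\ge1$. Put $\tau_j=2^{-j}$ and $\tau=\tau_J$. For $i\ge1$ and $0\le j\le J$, let
$$R_{ij}=\tau_j(3+14K\xi_{ij}),$$
where the $\xi_{ij}$ are independent exponential variables of mean one. Store $s_1=fx_0$, and process the stored points $s_1,s_2,\dots$ in order. Processing $s_p$ consists of three steps.

1. For $0\le j\le J$, let $i(p,j)$ be the least $i$ with $R_{ij}\ge\|s_p-s_i\|+3\tau_j$. Note that $i(p,j)\le p$. Put
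$$I_{pj}=\{i\le i(p,j):R_{ij}>\|s_p-s_i\|-2\tau_j\}.$$
2. For $1\le j\le J$, choose by a fixed rule a maximal $\tau_j/(2L)$-separated subset $Z_{pj}$ of
$$C_{pj}=\operatorname{conv}\{s_i:i\in I_{p,j-1}\cup I_{pj}\}.$$
3. Evaluate $f$ at the points of these sets, in a fixed order. Store each value that is more than $\tau/2$ from all points stored so far.

When all stored points have been processed, return an evaluated point of least residual.

**Theorem 4.1** *Let $P(f(D),\tau/4)\le n<\infty$, and put $A=32nJ$ and $M=250LK\log A$. With probability at least $3/4$, Algorithm 4.1 uses at most*
$$1+MA^{\log M/\log K}$$
*evaluations and returns a point of residual at most $31K\tau\log A$.*

*Proof* Fix a maximal $\tau/4$-separated subset $Y$ of $f(D)$, independently of the random radii. Each $s_p$ lies within $\tau/4$ of some $y_p\in Y$. The $y_p$ are distinct because the stored points are $\tau/2$-separated. So at most $n$ points are stored, and the algorithm stops. Let $S$ be the final set of stored points and put $d(y)=\operatorname{dist}(y,S)$. Then
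$$d(fz)\le\tau/2\quad\text{for every evaluated point }z.\tag{4.1}$$

*Step 1. There are $p$ and $z\in Z_{pJ}$ with $\|fz-s_p\|\le3\tau/2$.*

For $y\in D$ define
$$\phi_{ij}(y)=\min\Bigl\{1,\frac{(R_{ij}-\|y-s_i\|)_+}{\tau_j}\Bigr\},\qquad\Pi_j(y)=\sum_i\Bigl(\phi_{ij}(y)\prod_{k<i}(1-\phi_{kj}(y))\Bigr)s_i.$$
Suppose that $\|y-s_p\|\le2\tau_j$. Then $\phi_{i(p,j),j}(y)=1$, so the coefficients in $\Pi_j(y)$ sum to one and vanish for $i>i(p,j)$. Also, $\phi_{ij}(y)>0$ implies $R_{ij}>\|s_p-s_i\|-2\tau_j$. Thus
$$\|y-s_p\|\le2\tau_j\quad\Longrightarrow\quad\Pi_j(y)\in\operatorname{conv}\{s_i:i\in I_{pj}\}.\tag{4.2}$$

Put $\Pi(y)=\Pi_J(y)$ if $d(y)\le\tau$. If $d(y)=t\tau_j$ with $1\le t\le2$ and $1\le j\le J$, put
$$\Pi(y)=(2-t)\Pi_j(y)+(t-1)\Pi_{j-1}(y).$$
These formulas agree where they overlap, and they cover $D$ because $d\le1$. By (4.2), $\Pi$ maps $D$ continuously into $\operatorname{conv}S$. Brouwer's theorem gives $x\in\operatorname{conv}S$ with $x=\Pi(fx)$. Let $s_p$ be a stored point nearest to $fx$.

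Suppose that $\tau_j<d(fx)\le2\tau_j$ for some $1\le j\le J$. Then $x\in C_{pj}$ by (4.2), so some $z\in Z_{pj}$ satisfies $\|fz-fx\|\le\tau_j/2$. This gives $d(fz)>\tau_j/2\ge\tau/2$, contrary to (4.1).

Hence $\|fx-s_p\|\le\tau$ and $x\in C_{pJ}$. A point $z\in Z_{pJ}$ within $\tau/(2L)$ of $x$ proves the claim.

*Step 2. The sets $I_{pj}$ are small on average.*

Fix $y\in Y$. At level $j$, say that the index $i$ *covers* $y$ if $R_{ij}\ge\|y-s_i\|+4\tau_j$, and that it *grazes* $y$ if
$$\|y-s_i\|-3\tau_j<R_{ij}<\|y-s_i\|+4\tau_j.$$
Let $k_j(y)$ count the grazing indices that are not preceded by a covering index. Since $\|s_p-y_p\|\le\tau_j$, no $i<i(p,j)$ covers $y_p$, and each such $i$ in $I_{pj}$ grazes $y_p$. Therefore
$$|I_{pj}|\le1+k_j(y_p).\tag{4.3}$$

Let $\mathcal G_i$ be the $\sigma$-algebra generated by all $\xi_{kj}$ with $k\le i$. The existence and the value of $s_i$ are decided while $s_1,\dots,s_{i-1}$ are processed, so they are $\mathcal G_{i-1}$-measurable. Given $\mathcal G_{i-1}$, if $s_i$ exists, grazing and covering are the events
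$$t<\xi_{ij}<t+\frac1{2K}\qquad\text{and}\qquad\xi_{ij}\ge t+\frac1{2K}$$
for some real $t$. Given that one of them occurs, grazing has probability at most $1-e^{-1/(2K)}\le1/(2K)$.

Define a process $V_j(i)$ with $V_j(0)=2$. If $s_i$ exists and no earlier index covers $y$ at level $j$, multiply the current value by $K$ when $i$ grazes $y$, and by $1/2$ when $i$ covers $y$. In every other case leave it unchanged. Since $K/(2K)+1/2=1$, the multiplier has conditional expectation at most one.

The multipliers at levels $j-1$ and $j$ are independent given $\mathcal G_{i-1}$. Hence $V_{j-1}V_j$ is a supermartingale. Its final value is at least $K^{k_{j-1}(y)+k_j(y)}$, so
$$\mathbb E\,K^{k_{j-1}(y)+k_j(y)}\le4.$$
By Markov's inequality and a union bound, the estimates
$$\sum_{y\in Y}\sum_{j=1}^JK^{k_{j-1}(y)+k_j(y)}\le A,\qquad\max_{i\le n,\ 0\le j\le J}\xi_{ij}\le\log A\tag{4.4}$$
both hold with probability at least $1-\frac18-\frac1{16}>\frac34$.

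*Step 3. Conclusion.*

Assume (4.4). For $i\in I_{p,j-1}\cup I_{pj}$ we have
$$\|s_i-s_p\|\le2\tau_j(5+14K\log A)\le30K\tau_j\log A,$$
because $K\log A>5$. The same bound holds for all points of $C_{pj}$. So the point $z$ of Step 1 has residual at most $3\tau/2+30K\tau\log A\le31K\tau\log A$.

The set $C_{pj}$ has diameter at most $60K\tau_j\log A$. By (4.3), its dimension is at most $1+k_{j-1}(y_p)+k_j(y_p)$. Lemma 2.2 gives
$$|Z_{pj}|\le M^{1+k_{j-1}(y_p)+k_j(y_p)}.$$
Write $M=K^\omega$, where $\omega=\log M/\log K\ge1$. Since the $y_p$ are distinct,
$$\sum_{p,j}|Z_{pj}|\le M\sum_{y,j}\bigl(K^{k_{j-1}(y)+k_j(y)}\bigr)^\omega\le MA^\omega.$$
Adding the evaluation at $x_0$ finishes the proof. □

*Remark 4.1* Randomness can be removed at the price of a factor $n$ in the cost. Whenever a point is stored, choose numbers $\xi_{ij}\ge0$ satisfying (4.4), with $Y$ the present set of stored points, and process all stored points again. Such numbers exist by Step 2, applied to a fixed list of points.

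The factor $\log A$ in the residual is too large when the packing numbers grow exponentially in $1/\rho$. The second algorithm treats that case.

**Algorithm 4.2** Choose $\tau>0$ and an integer $m\ge1$. Store $fx_0$. Evaluate $f$ at every average of $m$ stored points, with repetitions allowed. Store each value that is more than $\tau$ from all points stored so far. When all such averages have been evaluated, return an evaluated point of least residual.

**Theorem 4.2** *Let $P(f(D),\tau)\le n<\infty$. Algorithm 4.2 uses at most $1+n^m$ evaluations. For every integer $t\ge1$, the residual at the returned point is at most*
$$5tL^t\tau+2L\Bigl(\frac L{\sqrt m}\Bigr)^t\sqrt{\log n}.\tag{4.5}$$

*Proof* The final stored set $S$ has at most $n$ points, which gives the count. For $\mathbf s\in S^m$, write $\bar{\mathbf s}$ for its average, and choose $q(\mathbf s)\in S$ with $\|q(\mathbf s)-f\bar{\mathbf s}\|\le\tau$. The mapping that sends a probability measure $\mu$ on $S$ to the image measure $q_*\mu^{\otimes m}$ is continuous. By Brouwer's theorem there is $\mu$ with $q_*\mu^{\otimes m}=\mu$.

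We claim that for all integers $t\ge0$ and all $\nu\ll\mu$,
$$W(\nu,\mu)\le a_t+b_t\sqrt{H(\nu|\mu)},\qquad a_t=2\tau\sum_{k=0}^{t-1}L^k,\quad b_t=\Bigl(\frac L{\sqrt m}\Bigr)^t.\tag{4.6}$$
For $t=0$ this is Lemma 2.3(a). Assume it for $t$, and let $\nu\ll\mu$. On the support of $\mu^{\otimes m}$ define
$$\tilde\nu(\mathbf s)=\mu^{\otimes m}(\mathbf s)\,\frac{\nu(q(\mathbf s))}{\mu(q(\mathbf s))}.$$
The choice of $\mu$ gives $q_*\tilde\nu=\nu$ and $H(\tilde\nu|\mu^{\otimes m})=H(\nu|\mu)$.

Draw pairs $(U_i,V_i)$, $1\le i\le m$, successively. Given the earlier pairs, use an optimal coupling of $\nu_i=\tilde\nu(\cdot\,|\,U_1,\dots,U_{i-1})$ and $\mu$. Then $U\sim\tilde\nu$ and $V\sim\mu^{\otimes m}$. The induction hypothesis, the Cauchy–Schwarz inequality and Lemma 2.3(b) give
$$\sum_i\mathbb E\|U_i-V_i\|\le ma_t+b_t\sum_i\mathbb E\sqrt{H(\nu_i|\mu)}\le ma_t+b_t\sqrt{mH(\nu|\mu)}.$$
The pair $(q(U),q(V))$ couples $\nu$ and $\mu$. Hence
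$$W(\nu,\mu)\le2\tau+\frac Lm\sum_i\mathbb E\|U_i-V_i\|\le a_{t+1}+b_{t+1}\sqrt{H(\nu|\mu)},$$
and (4.6) follows.

Choose $s\in S$ with $\mu(s)\ge1/n$. Applying (4.6) to the point mass at $s$, we get
$$\Delta:=\sum_{s'}\mu(s')\|s-s'\|\le2tL^{t-1}\tau+b_t\sqrt{\log n}.$$
For $V\sim\mu^{\otimes m}$,
$$\|fs-s\|\le\mathbb E\|fs-f\bar V\|+\tau+\mathbb E\|q(V)-s\|\le(L+1)\Delta+\tau.$$
This is at most (4.5). The point $s$ was evaluated, being the average of $m$ copies of itself. □

**Corollary 4.1** *Fix $L\ge1$, $\theta>0$ and a function $n=n(\varepsilon)\ge1/\varepsilon$. Suppose that $P(f(D),\varepsilon^{1+\theta})\le n$. As $\varepsilon\to0$, the following hold uniformly in $X$, $D$ and $f$, for suitable parameters.*

(a) *If $\log\log n=o(\log(1/\varepsilon))$, then with probability at least $3/4$, Algorithm 4.1 finds an $\varepsilon$-fixed point within $n^{1+o(1)}$ evaluations.*

(b) *Algorithm 4.2 finds an $\varepsilon$-fixed point within $\exp((\log n)^{1+o(1)})$ evaluations. If $\log\log n=O(\log(1/\varepsilon))$, it uses only $n^{O(1)}$.*

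*Proof* Put $u=\log(1/\varepsilon)$, and let $\varepsilon$ be small.

(a) Choose $J$ with $4\varepsilon^{1+\theta}\le2^{-J}<8\varepsilon^{1+\theta}$. Then $A=n^{1+o(1)}$, and $v=\log(250L\log A)$ is $o(u)$. Take $K=e^{\sqrt{uv}}$. We obtain
$$M=Ke^v=\varepsilon^{-o(1)}=n^{o(1)},\qquad\frac{\log M}{\log K}=1+\sqrt{v/u}=1+o(1).$$
By Theorem 4.1, the cost is $n^{1+o(1)}$ and the residual is at most $8M\varepsilon^{1+\theta}\le\varepsilon$.

(b) Take
$$\tau=\varepsilon^{1+\theta},\qquad t=\Bigl\lfloor\frac{\theta u}{2\log(2L)}\Bigr\rfloor,\qquad m=\bigl\lceil L^2(16L^2\varepsilon^{-2}\log n)^{1/t}\bigr\rceil.$$
The first term of (4.5) is at most $5(2L)^t\tau\le5\varepsilon^{1+\theta/2}\le\varepsilon/2$. The second is at most $\varepsilon/2$ by the choice of $m$. Finally, $\log m=O(1+u^{-1}\log\log n)$ and $\log\log n\to\infty$. Both bounds on $1+n^m$ follow. □

## 5 Mappings that are hard for every algorithm

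We now construct mappings with two-dimensional range whose approximate fixed points are hidden at the end of a long chain of triangles.

Let $e_0,e_1,\dots$ be the unit vectors of $\ell_1$. Put $c(t)=(j+1-t)e_j+(t-j)e_{j+1}$ for $j\le t\le j+1$, and
$$\Sigma_j=\{\rho c(t):0\le\rho\le1,\ 0\le t\le j\},\qquad\Sigma=\bigcup_{j\ge0}\Sigma_j.$$
Thus $\Sigma$ is the union of the triangles $\operatorname{conv}\{0,e_j,e_{j+1}\}$. Lin–Sternfeld [12] showed that such a fan carries a Lipschitz mapping without approximate fixed points. We need an explicit one that advances by at most two triangles.

**Lemma 5.1** *There are absolute constants $L_1\ge1$, $c_1\in(0,1]$ and an $L_1$-Lipschitz mapping $G:\Sigma\to\Sigma$ such that $G(\Sigma_j)\subset\Sigma_{j+2}$ for all $j$, and $\|Gx-x\|_1\ge c_1$ for all $x\in\Sigma$.*

*Proof* Write $[a]=\min\{1,a_+\}$. Define $G(\rho c(t))=R\,c(\Theta)$, where
$$R=1-[t-1]\,\bigl[1-|8\rho-2|\bigr],\qquad\Theta=\begin{cases}0,&\rho\le1/4,\\(t-2+4[4\rho-2])_+,&\rho>1/4.\end{cases}$$
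For $\rho\le1/8$ the value is $e_0$, so $G$ is well defined at the origin. On $\rho=1/4$ the two formulas give the same point, because $\Theta=0$ for $t\le2$ and $R=0$ for $t\ge2$. The inclusion follows from $\Theta\le t+2$.

On the part $\rho\ge1/8$ of each triangle, $\rho$ and $t$ are Lipschitz functions with absolute constants. Hence $G$ is $L_1$-Lipschitz on each triangle for an absolute $L_1$. For $x,x'\in\Sigma$, the coordinatewise minimum $z$ shares a triangle with each of them, and $\|x-z\|_1+\|z-x'\|_1=\|x-x'\|_1$. So $G$ is $L_1$-Lipschitz on $\Sigma$.

A fixed point would satisfy $R=\rho>0$ and $\Theta=t$. If $\rho\ge3/8$ or $t\le1$, then $R=1$, so $\rho=1$ and $\Theta=t+2$. Otherwise $\Theta\le(t-2)_+<t$. Thus $G$ has no fixed point. For $t\ge2$, the function $\|Gx-x\|_1$ has period one in $t$. Its infimum is therefore attained on the compact set $\Sigma_3$ and is positive. □

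Put $L_0=32L_1$ and $c_0=c_1/64$.

**Theorem 5.1** *Let $n\ge4$ be even, $m\ge3n^2$ and $\lambda>0$. Let $v_a\in X$ and $v_a^*\in X^*$, $1\le a\le m$, be unit vectors with $v_a^*(v_a)=1$ and $|v_a^*(v_{a'})|\le c_0$ for $a\ne a'$. Then there is a finite family of $L_0$-Lipschitz mappings $f_\pi:X\to X$ with the following properties.*

(a) *Each $f_\pi$ takes its values in a union of $n$ triangles $\operatorname{conv}\{0,\lambda v_a,\lambda v_{a'}\}$.*

(b) *For every randomized method with fewer than $n/2$ evaluations, there is $\pi$ such that, with probability at least $1/2$, the returned point $x$ satisfies $\|f_\pi x-x\|\ge c_0\lambda$.*

*Proof* Let $\pi:\{0,\dots,n\}\to\{1,\dots,m\}$ be injective. For $y\in\mathbb R^m$, let $y^{(3)}$ be its third largest coordinate, and define
$$\zeta_a(y)=\bigl(y_a-(y^{(3)})_+\bigr)_+,\qquad z_i=\Bigl(\zeta_{\pi(i)}-\max_{|j-i|\ge2}\zeta_{\pi(j)}\Bigr)_+,\qquad T_\pi y=\frac z{\max\{1,\|z\|_1\}}.$$
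At most two of the $\zeta_a$ are nonzero, and $z$ is supported on two consecutive indices. Thus $T_\pi y\in\Sigma_n$.

Each $z_i$ is $4$-Lipschitz for the maximum norm, two vectors $z$ differ in at most four coordinates, and radial retraction is $2$-Lipschitz. So $T_\pi$ is $32$-Lipschitz from $\ell_\infty$ to $\ell_1$. For $w\in\Sigma_n$, let $w^\pi\in\mathbb R^m$ have $w_i$ in position $\pi(i)$ and zeros elsewhere. Then $T_\pi w^\pi=w$.

Put $y(x)=(v_a^*(x)/\lambda)_a$ and
$$f_\pi x=\lambda\sum_{i=0}^n\bigl(GT_\pi y(x)\bigr)_i\,v_{\pi(i)}.$$
This mapping is $L_0$-Lipschitz and satisfies (a).

Call $x$ *$j$-early* if $\zeta_{\pi(i)}(y(x))=0$ for all $i>j$. In that case $T_\pi y(x)\in\Sigma_j$. If $x$ is $(n-2)$-early, then $w=GT_\pi y(x)$ lies in $\Sigma_n$, and $\|y(f_\pi x)-w^\pi\|_\infty\le c_0$. By Lemma 5.1,
$$64c_0\le\|T_\pi w^\pi-T_\pi y(x)\|_1\le32\bigl(c_0+\|f_\pi x-x\|/\lambda\bigr).$$
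So every $(n-2)$-early point has residual at least $c_0\lambda$.

Consider a deterministic method, and let $\pi$ be uniformly random. We may assume that the method evaluates at $x_1,\dots,x_{n/2-1}$ and returns $x_{n/2}$. Run a simulation in which the $p$th answer is computed with $\zeta_{\pi(i)}$ replaced by zero for $i>2p-2$. Since $G(\Sigma_{2p-2})\subset\Sigma_{2p}$, this answer depends only on $x_p$ and $\pi(0),\dots,\pi(2p)$. By induction, the simulated point $x_p$ depends only on $\pi(0),\dots,\pi(2p-2)$.

Given these labels, each later $\pi(i)$ is uniform on at least $m-n$ labels. Therefore $x_p$ fails to be $(2p-2)$-early with probability at most $2n/(m-n)$. The probability of a failure for some $p\le n/2$ is at most $n^2/(m-n)\le1/2$. If there is no failure, the simulation agrees with the true run, and the returned point is $(n-2)$-early.

For a randomized method, apply this to each outcome of its random choices and average. Some $\pi$ then satisfies (b). □

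## 6 Complexity of the fixed point problem and of problem (2.1)

We can now prove the main results. Put $C_0=16/c_0$.

**Theorem 6.1** *Let $\Phi$ be a gauge and $L\ge1$.*

(a) *If $\Phi$ is regular and $\theta>0$, there is $\varepsilon_0=\varepsilon_0(\Phi,L,\theta)>0$ such that, for every $X$ and $D$,*
$$Q(\varepsilon)\le\Phi(\varepsilon^{1+\theta}),\quad0<\varepsilon\le\varepsilon_0.$$

(b) *If $X$ is infinite-dimensional, $D=\{x:\|x\|\le1/2\}$ and $L\ge L_0$, then*
$$Q(\varepsilon)\ge\Phi(C_0\varepsilon),\quad0<\varepsilon\le1/C_0.$$

(c) *Let $D$ be this ball in an infinite-dimensional Hilbert space, and let $\Phi(\rho)=\rho^{-2}\exp(\rho^{-\sigma})$ with $\sigma>0$. Then $\log Q(\varepsilon)=\varepsilon^{-\sigma+o(1)}$ for every $L>1$.*

*Proof* (a) Apply Corollary 4.1 with $\theta/2$ and $n=\Phi(\varepsilon^{1+\theta/2})\ge1/\varepsilon$. Under (r1), $n^{1+o(1)}\le\Phi(\varepsilon^{1+\theta})$ for small $\varepsilon$. We use Algorithm 4.1 and stop it if it would exceed this budget. Under (r2), $\exp((\log n)^{1+o(1)})\le\Phi(\varepsilon^{1+\theta})$ for small $\varepsilon$, and we use Algorithm 4.2.

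(b) Put $\lambda=2\varepsilon/c_0$, so that $8\lambda=C_0\varepsilon\le1$, and let $n=2\lfloor\Phi(2\lambda)/8\rfloor$. Since $\Phi(2\lambda)\ge16\Phi(8\lambda)\ge16$, we have $n\ge4$ and $n/2\ge\Phi(C_0\varepsilon)$. Apply Theorem 5.1 with vectors from Lemma 2.4(a).

Each $f_\pi$ maps $D$ into $D$. For $\rho\ge2\lambda$ we have $P(f_\pi(D),\rho)=1$. For $\rho<2\lambda$, Lemma 2.2 gives
$$P(f_\pi(D),\rho)\le n\Bigl(\frac{4\lambda}\rho\Bigr)^2\le\frac{(2\lambda)^2\Phi(2\lambda)}{\rho^2}\le\Phi(\rho).$$
So $f_\pi\in\mathcal F(D,L,\Phi)$. Since $c_0\lambda>\varepsilon$, Theorem 5.1(b) yields $Q(\varepsilon)\ge n/2$.

(c) The upper bound follows from (a). For the lower bound, let $\varepsilon$ be small and put
$$\omega=\min\{1,(L-1)/L_0\},\qquad\lambda=\frac{2\varepsilon}{c_0\omega},\qquad d=\lfloor\sigma(4\lambda)^{-\sigma}\rfloor.$$
Let $V\subset D$ be the centered ball of radius $\lambda$ in a $d$-dimensional subspace, and let $p$ be the metric projection onto $V$. Take $m=\lfloor e^{c_0^2d/4}\rfloor$ vectors in this subspace from Lemma 2.4(b). Apply Theorem 5.1 with the largest even $n$ satisfying $3n^2\le m$, and define
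$$f=(1-\omega)p+\omega f_\pi\circ p.$$
Then $f$ is $L$-Lipschitz and takes values in $V$. For $\rho<2\lambda$,
$$\log P(V,\rho)\le d\log\frac{4\lambda}\rho\le\frac d\sigma\Bigl(\frac{4\lambda}\rho\Bigr)^\sigma\le\rho^{-\sigma}.$$
Hence $f\in\mathcal F(D,L,\Phi)$.

One evaluation of $f_\pi$ gives one of $f$. If $\|fx-x\|\le\varepsilon$, then
$$\omega\|f_\pi(px)-px\|=\|p(fx)-px\|\le\varepsilon<\omega c_0\lambda.$$
Theorem 5.1(b) gives $Q(\varepsilon)\ge n/2\ge\exp(c\,\varepsilon^{-\sigma})$, where $c>0$ depends only on $L$ and $\sigma$. □

**Theorem 6.2** *Assume* (a1)–(a5), *and let $\theta>0$.*

(a) *Suppose that $P(E(D),\rho)\le\Phi(\rho)$ on $(0,1]$ for a regular gauge $\Phi$. For all small $\varepsilon$, an $\varepsilon$-solution of (2.1) can be found with probability at least $3/4$ by solving at most $\Phi(\varepsilon^{1+\theta})$ auxiliary inequalities (3.1).*

(b) *If $E(D)$ has upper box dimension at most $s$, where $s\ge1$, the same holds with $\varepsilon^{-s-\theta}$ auxiliary inequalities.*

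(c) *Consider special case* (B) *on the ball $\{x:\|x\|\le1/2\}$ of an infinite-dimensional Hilbert space. Let $l\ge L_0$, let $\Phi$ be a gauge, and let $0<\varepsilon\le1/C_0$. A method that finds an $\varepsilon$-solution with probability at least $3/4$ for every $E\in\mathcal F(D,l,\Phi)$ needs, in the worst case, a total of at least $\Phi(C_0\varepsilon)$ evaluations of $E$ and solutions of (3.1).*

*Proof* By (3.2), $h$ is Lipschitz with constant $L=\max\{1,\kappa l\}$, and $P(h(D),\kappa\rho)\le P(E(D),\rho)$. Let $\theta'>0$ and $\varepsilon_1=\varepsilon^{1+\theta'}$. For small $\varepsilon$,
$$\alpha\delta l\varepsilon_1\le\varepsilon,\qquad P\bigl(h(D),\varepsilon_1^{1+\theta'}\bigr)\le P\bigl(E(D),\varepsilon_1^{1+2\theta'}\bigr).$$
Apply Corollary 4.1 to $h$ with accuracy $\varepsilon_1$ and parameter $\theta'$. On success, the returned point $x$ has been evaluated, and $hx$ is an $\varepsilon$-solution by Theorem 3.1.

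For (a), take $n=\Phi(\varepsilon_1^{1+2\theta'})$. As in Theorem 6.1(a), the cost is at most $\Phi(\varepsilon_1^{1+3\theta'})$. For (b), take $n=\varepsilon_1^{-(1+2\theta')(s+\theta')}$, which gives cost $n^{1+o(1)}$. A sufficiently small $\theta'$ proves both statements.

In case (c) we have $h=E$. Testing an $\varepsilon$-solution $u$ with $v=Eu$ gives $\|Eu-u\|\le\varepsilon$. The claim follows from Theorem 6.1(b). □

*Remark 6.1* The upper bounds cannot be obtained by searching a net of a convex set containing the range. In the proof of Theorem 6.1(b), take $X=\ell_1$, its unit vectors, and $\Phi(\rho)=\rho^{-s}$. Since $Ge_i=e_{i+2}$, the range contains $\lambda v_{\pi(i)}$ for $2\le i\le n$, and $n$ has order $\varepsilon^{-s}$. The convex hull of these points has at least $\exp(c\,\varepsilon^{-s})$ points that are $\varepsilon$-separated, for some $c>0$. Algorithm 4.1 nevertheless needs only $\varepsilon^{-s-o(1)}$ evaluations.

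*Remark 6.2* Under the condition $\kappa l<1$ of [9, Theorem 5.1], iterating $h$ gives an $\varepsilon$-solution after $O(\log(1/\varepsilon))$ auxiliary inequalities. Theorem 6.2(a), (b) apply for every value of $\kappa l$. Applied to special case (B), Theorem 6.1(c) shows that the cost can be exponential in a power of $1/\varepsilon$ as soon as $\kappa l>1$.

*Remark 6.3* Our results concern residuals and give no bound on the distance to an exact solution. For ranges of finite box dimension $s$, we do not determine the optimal exponent when $s<2$, when $1<L<L_0$, or for deterministic methods. For the last case, Remark 4.1 gives the upper bound $\varepsilon^{-2s-o(1)}$ when $s\ge1$.
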